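# A Sharp Qubit–Layer Trade-off for CNOT-Ring Quantum Neural Networks on Weakly Singular Analytic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum physics-informed neural networks have been proposed for integro-differential and fractional equations, whose solutions are often analytic apart from weak singularities such as $t^\alpha$. For the architecture of Gupta and Behera, the available approximation rate is $n^{-1/2}$ in the number $n$ of qubits, and it does not involve the number $L$ of layers. We determine how far this rate can be improved for such solutions, keeping the affine encoding and the fixed CNOT ring. Fix a class of bounded, Hölder continuous analytic functions on $[0,1]^d$ that may have endpoint singularities in $q\ge1$ of the variables. For all $n,L\ge2$, the best worst-case error of the noiseless network, in $L^2$ and uniformly, is
$$\exp\Big(-\Theta\big(\min\{n,\,(nL)^{1/(d+q)}\}\big)\Big),$$
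with constants that depend on the class. The lower bound allows arbitrary frequencies and weights. The construction uses readout weights polynomial in the inverse error if $q<d$, and quasi-polynomial if $q=d$. We also prove that no choice of angles cancels the ring when $L<n/2+1$, although the earlier proof requires such a cancellation.

**Key words:** Quantum neural network, hardware-efficient ansatz, fractional partial differential equation, exponential convergence, lower bound.

## 1. Introduction

Quantum neural networks (QNNs) are now used as trial functions in the physics-informed training scheme of [1]. A common design passes the input through a classical affine map and writes each component into one qubit. It then alternates single-qubit rotations with a fixed ring of CNOT gates. The user chooses two sizes, the number $n$ of qubits and the number $L$ of layers.

Gupta and Behera [2] applied this design to integro-differential equations and to fractional integro-partial differential equations (FIPDEs). They give an $L^2$ error bound of order $n^{-1/2}$ for functions with integrable Fourier transform. They also state that $\mathcal O(\log(1/\varepsilon))$ qubits and $\mathcal O(\varepsilon^{-2})$ parameters suffice for error $\varepsilon$, although their proof spends one qubit on each cosine. Their experiments vary $n$ and $L$ separately. Their theory assumes that the entangling gates can be cancelled, so it says nothing about the role of $L$.

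Fractional equations are a natural setting in which to study that role. Their solutions typically behave like $t^\alpha$ at the initial time. Sums of cosines converge only algebraically to such functions, even with optimal frequencies (Lemma 3 below), whereas classical graded methods converge root-exponentially. A QNN can match those methods only by using its entanglers, which in this design can be neither moved nor tuned.

In this work we show that the fixed ring is enough, and we find the cost up to constant factors. Let $\mathcal A_{d,q}$ be the class of analytic functions of $d$ variables, weakly singular in $q\ge1$ of them, defined in Section 2. For a noiseless network with $L\ge2$, a small error $\varepsilon$ can be reached on the whole class exactly when
$$n\gtrsim\log(1/\varepsilon)\qquad\text{and}\qquad nL\gtrsim\log^{d+q}(1/\varepsilon).$$
The implied constants depend on the class and differ between the necessary and the sufficient condition. For one singular variable, two layers and $\mathcal O(\log^2(1/\varepsilon))$ qubits suffice. So do $\mathcal O(\log(1/\varepsilon))$ qubits with $\mathcal O(\log(1/\varepsilon))$ layers. Our results are the following.

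- The variational circuit is never a product of single-qubit gates when $L<n/2+1$ (Proposition 1).
- The ring can nevertheless approximate sums of nested cosine products with a number of free coefficients proportional to $nL$, under the size conditions of Proposition 2. This is the main new construction.
- We prove matching upper and lower bounds for the logarithm of the error on $\mathcal A_{d,q}$, for all $n,L\ge2$ (Theorem 1).
- The same upper bound holds for the continuous physics-informed loss of an FIPDE whose solution lies in $\mathcal A_{d,1}$, under a condition on the fractional orders (Corollary 2).

These are existence results in fixed dimension. They make no claim about training or about a quantum speed-up.

Section 2 introduces the equation and the function class, and Section 3 describes earlier work and the network. Section 4 analyses the ring. Section 5 proves the approximation bounds, Section 6 treats the loss, and Section 7 lists open questions.

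**Notation:** We write $\Omega=[0,1]^d$, and $\|\cdot\|$ is the Euclidean or operator norm. The $C^s$ norm is the largest supremum of a partial derivative of order at most $s$. The Pauli matrices are $X,Y,Z$, the Hadamard gate is $H$, and $|\pm\rangle=(|0\rangle\pm|1\rangle)/\sqrt2$. Bits are added modulo 2. Positive constants $c,C$ may depend on the function class and on a fixed order of differentiation, but never on $n$, $L$, the accuracy or the individual target.

## 2. Problem Statement

### 2.1 Model Problem: A Nonlinear FIPDE

Write $x=(t,y)\in\Omega$, with time $t=x_1$. As in Model Problem III of [2], consider
$$\mathscr R[u]:=\sum_j\partial_t^{\alpha_j}u+\sum_k\mathcal I_t^{\beta_k}u+\mathscr Lu-\int_{\mathcal D(x)}\mathscr K(x,z)\,\mathcal N(u(z))\,dz-f_0=0.\tag{1}$$
The sums are finite and $\alpha_j,\beta_k\in(0,1)$. The operator $\mathcal I_t^\beta$ is convolution in time with $t^{\beta-1}/\Gamma(\beta)$, and $\partial_t^\alpha=\mathcal I_t^{1-\alpha}\partial_t$ is the Caputo derivative.

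We assume that $\mathscr L$ is a linear differential operator in $y$ with bounded coefficients, that $\mathcal D(x)\subset\Omega$, that $\mathscr K$ is bounded, and that $\mathcal N$ is locally Lipschitz. The values of $u$ are prescribed on a part $\partial_0\Omega$ of the boundary. This covers initial values and Dirichlet data.

### 2.2 Weakly Singular Analytic Functions

Fix $1\le q\le d$, $0<\rho\le1$ and $0<\gamma<1$. Define the convex sets
$$G_{\rm sing}=\{z\in\mathbb C:|\operatorname{Im}z|<\rho\min(\operatorname{Re}z,1-\operatorname{Re}z)\},\qquad G_{\rm reg}=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<\rho\},$$
and put $G=G_{\rm sing}^q\times G_{\rm reg}^{d-q}$. The class $\mathcal A_{d,q}$ consists of the holomorphic functions on $G$ that are real at real points and satisfy
$$|f(z)|\le1,\qquad|f(z)-f(z')|\le\|z-z'\|^\gamma\qquad(z,z'\in G).$$
They extend continuously to $\Omega$, but their derivatives may blow up where one of $x_1,\dots,x_q$ equals $0$ or $1$. This is a holomorphic form of the weighted analytic regularity used for $hp$ methods [3, 4].

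For $\gamma\le\alpha<1$, the class $\mathcal A_{d,1}$ contains nonzero multiples of $t^\alpha$ and of the Mittag-Leffler solution of $\partial_t^\alpha u=-u$. The class $\mathcal A_{2,1}$ contains a multiple of the test solution $t^{4.7}\sin\pi y$ of [2].

## 3. Background and Related Works

### 3.1 Classical and Quantum Approximation

Root-exponential convergence at a singularity goes back to Newman [5] for rational functions and to Gui and Babuška [3] for finite elements. Polylogarithmic size bounds are also known for quantized tensor trains [6] and for deep ReLU networks [7, 8]. The count $\log^{d+q}(1/\varepsilon)$ is the usual number of degrees of freedom of a tensor-product $hp$ space. What we add is that one rigid quantum circuit attains it, for every admissible split into qubits and layers.

Gonon and Jacquier [9] obtained error $\varepsilon$ with $\mathcal O(\varepsilon^{-2})$ parameters and logarithmically many qubits, using a different circuit with multiplexed encoding gates. Rates for Hölder, periodic and Sobolev classes appear in [10, 11, 12]. Those rates are algebraic, and the circuits are designed for the task. The Fourier description of quantum models is developed in [13], and geometrically growing encoding frequencies are used in [14].

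For fixed entanglers, Iwakiri and Kanno [15] proved computational universality of ansätze with CNOT or CZ ladders. Universality alone does not determine the number of layers up to a constant factor. Park, Kang and Huh [16] remove CZ entanglers by combining layers. Lemma 1 below is an analogue for the CNOT ring, where a shift and a parity gate remain. We know of no earlier approximation bound for this ansatz that is sharp in both $n$ and $L$.

### 3.2 Construction of the QNN

We use the network of [2] with $n\ge2$. The input is encoded as
$$|\Phi(x)\rangle=\bigotimes_{k=1}^nR_y(z_k)|0\rangle,\qquad z_k=a_k\cdot x+b_k.$$
Let $C_{j,k}$ be the CNOT gate with control $j$ and target $k$. The ring $E$ applies $C_{1,2},C_{2,3},\dots,C_{n-1,n},C_{n,1}$ in this order; Remark 3 covers the opposite order. The variational circuit is
$$U=EV_L\cdots EV_1,$$
where each $V_\ell$ is an arbitrary tensor product of single-qubit unitaries. Global phases play no role. The output is
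$$u(x)=c_0+\sum_{k=1}^nc_k\phi_k(x),\qquad\phi_k(x)=\langle\Phi(x)|U^\dagger Z_kU|\Phi(x)\rangle.$$
We call $\sum_{k=0}^n|c_k|$ the *readout size*. The network has $3nL+n(d+2)+1$ parameters. Let $\mathcal U_{n,L}$ be the set of its outputs, and define
$$\mathcal E_p(n,L)=\sup_{f\in\mathcal A_{d,q}}\ \inf_{u\in\mathcal U_{n,L}}\|f-u\|_{L^p(\Omega)}.$$

The set $\mathcal U_{n,L}$ is closed under affine substitutions in $x$. The density matrix of the $k$-th encoded qubit is affine in $\cos z_k$ and $\sin z_k$. Hence
$$u\in\operatorname{span}\Big\{e^{i(\nu_1a_1+\dots+\nu_na_n)\cdot x}:\nu\in\{-1,0,1\}^n\Big\}.\tag{2}$$

## 4. Structure of the CNOT Ring

The proof of Lemma 1 in [2] asks for angles that make $U$ a product of single-qubit gates. We first show that a shallow circuit has no such angles. The proof reads the circuit along the register rather than along time, as in the space-time duality of kicked spin chains [17].

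**Proposition 1.** *Let $n\ge2$ and $L\ge1$. For all angles and every tensor product $V$ of single-qubit unitaries,*
$$2^{-n}\,|\operatorname{tr}(V^\dagger U)|\le2^{L-1-n/2}.$$
*In particular, $U$ is not such a product if $L<n/2+1$.*

**Proof.** By cyclicity of the trace we absorb $V^\dagger$ into $V_1$, so it suffices to bound $\operatorname{tr}U$. With $P_b=|b\rangle\langle b|$, expand every CNOT gate as
$$\sum_{a,b\in\{0,1\}}(-1)^{ab}P_b\otimes HP_aH.$$
The trace of each resulting term factors over the qubits.

Consider a qubit $k\ge2$. In layer $\ell$ it undergoes $P_{b_\ell}HP_{a_\ell}Hv_\ell$, where $v_\ell$ is its rotation. Its trace is $2^{-L/2}T_k(a,b)$, where
$$T_k(a,b)=\prod_{\ell=1}^L(-1)^{a_\ell b_\ell}\langle a_\ell|w_\ell|b_{\ell-1}\rangle,\qquad w_\ell=Hv_\ell,\quad b_0=b_L.\tag{3}$$
Qubit 1 is a control before it is a target. Its matrix $T_1$ is therefore the transpose of a matrix of the form (3), with $w_\ell=v_\ell H$. The signs that join two neighbouring qubits form the matrix $2^{L/2}H^{\otimes L}$. Consequently
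$$\operatorname{tr}U=\operatorname{tr}\big(T_1H^{\otimes L}T_2H^{\otimes L}\cdots T_nH^{\otimes L}\big).$$

Delete the factor $(-1)^{a_Lb_L}$ from (3). What remains is the matrix of a circuit on $L$ wires with inputs $b_0,\dots,b_{L-1}$. The circuit applies $w_1$ to wire 1, a CZ gate to wires 1 and 2, $w_2$ to wire 2, and so on. This matrix is unitary, so $T_k$ has Frobenius norm $2^{L/2}$.

For bits $a,b$ we have
$$(-1)^{ab}=\tfrac{1+i}2(-i)^{a+b}+\tfrac{1-i}2\,i^{a+b}.$$
Thus $T_k$ is a combination of two unitaries with coefficients of modulus $2^{-1/2}$, and $\|T_k\|\le\sqrt2$. Using the Frobenius norm for two of the $T_k$ and the operator norm for the rest gives $|\operatorname{tr}U|\le2^L2^{(n-2)/2}$. ∎

Next we compute what two layers do. Put $\widetilde E=H^{\otimes n}EH^{\otimes n}$.

**Lemma 1.** *Let $n\ge3$, and define*
$$S|\xi_1,\xi_2,\dots,\xi_n\rangle=|\xi_1,\xi_3,\dots,\xi_n,\xi_2\rangle,\qquad F=|+\rangle\langle+|_1\otimes I+|-\rangle\langle-|_1\otimes Z_3\cdots Z_n.$$
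*For all real $\theta_2,\dots,\theta_n$,*
$$\widetilde E\,\exp\Big(i\sum_{k\ge2}\theta_kZ_k\Big)E=SF\exp\Big(iZ_1\sum_{k\ge2}\theta_kZ_2\cdots Z_k\Big).$$

**Proof.** Conjugation by Hadamard gates exchanges control and target. On bit strings we therefore have
$$\begin{aligned}(E\xi)_k&=\xi_1+\dots+\xi_k\quad(k\ge2),&(E\xi)_1&=\xi_2+\dots+\xi_n,\\(\widetilde E\xi)_k&=\xi_k+\xi_{k+1}\quad(k<n),&(\widetilde E\xi)_n&=\xi_n+\xi_1+\xi_2.\end{aligned}\tag{4}$$
Hence $E^\dagger Z_kE=Z_1\cdots Z_k$ for $k\ge2$. Moreover,
$$\widetilde EE\xi=(\xi_1+\xi_3+\dots+\xi_n,\ \xi_3,\dots,\xi_n,\ \xi_2),$$
which says that $\widetilde EE=SF$. The two identities give the claim. ∎

**Remark 1.** The map $(SF)^{n-1}$ only adds a function of $\xi_2,\dots,\xi_n$ to $\xi_1$, so its square is the identity. Thus $4(n-1)$ layers can be cancelled, and the linear order in Proposition 1 is correct.

By (4), $E\widetilde E$ acts as $S$ when $\xi_1=0$. Two layers therefore produce any sum of $n-1$ cosines. This repairs the circuit step in Theorem 1 of [2] for $L=2$, at the cost of one qubit.

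We now use the gate $F$ to make qubit 1 collect many products at once. Fix frequencies $\omega_1,\dots,\omega_K\in\mathbb R^d$, with repetitions allowed. A *sum of $M$ chains of length $K$* is a function
$$g(x)=\sum_{m=1}^M\sum_{k=1}^Kc_{mk}\prod_{j=1}^kg_{mj}(x),\tag{5}$$
where the $c_{mk}$ are real and each $g_{mj}$ is either $1$ or $\cos(\omega_j\cdot x+\beta_{mj})$. Put $\Lambda=\sum_{m,k}|c_{mk}|$.

**Proposition 2.** *Let $w=2K+\lceil\log_2(M+1)\rceil$, and suppose that*
$$L\ge2,\qquad n\ge6w,\qquad nL\ge8Mw.$$
*For every $g$ of the form (5) and every $0<\epsilon\le1$, there is $u\in\mathcal U_{n,L}$ with $\sup_{\mathbb R^d}|u-g|\le\epsilon\Lambda$. The network reads one qubit, has readout size at most $72\Lambda M^6\epsilon^{-5}$, and satisfies $\sum_k\|a_k\|\le M\sum_j\|\omega_j\|$.*

When $\log M=\mathcal O(K)$, each of the $MK$ free coefficients thus costs only a bounded number of circuit parameters.

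**Proof.** By scaling we may assume $\Lambda=1$.

*Step 1: rounds.* Call qubit 1 the *probe*. Label the other qubits as *cells* $0,\dots,n-2$, with labels taken modulo $n-1$. We perform
$$R=\max\{1,\lfloor(L-1)/2\rfloor\}\ge L/4$$
rounds, each of which is the two-layer operation of Lemma 1. The labels move with $S$, so before round $r=0,\dots,R-1$, qubit $k\ge2$ holds cell $r+k-2$.

By rotating the cells before and after round $r$, we can replace $Z$ on cell $j$ by any unitary conjugate $\sigma_{rj}$ of $Z$. We call $\sigma_{rj}$ the *axis* of that cell. A *prefix* of round $r$ is a product $\sigma_{r,r}\sigma_{r,r+1}\cdots\sigma_{r,r+i}$ with $0\le i\le n-2$. By Lemma 1, the round acts on the probe and the cells as
$$\big(|+\rangle\langle+|\otimes I+|-\rangle\langle-|\otimes\Sigma_r\big)\,e^{i\eta Z\otimes A_r},\qquad\Sigma_r=\prod_{j\ne r}\sigma_{rj}.\tag{6}$$
Here $\eta$ is real and $A_r$ is any real linear combination of prefixes. Single-qubit gates that follow a ring are absorbed into the next layer. Those after the last round are treated in Step 4.

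*Step 2: layout and axes.* Starting from cell 0, divide the cells into $\lfloor(n-1)/w\rfloor$ consecutive blocks of length $w$ and a remainder. Each block consists of $\lceil\log_2(M+1)\rceil$ *tag* cells followed by $K$ pairs of cells. Discard the block containing cell $R$, if there is one.

A *slot* consists of a round $r$ and a retained block that does not contain cell $r$. During that round the block occupies consecutive qubits, in its natural order. The number of slots is at least
$$R\,(n/w-3)\ge\frac L4\cdot\frac n{2w}\ge M.$$
Select $M$ slots. Number them by round, and within a round by position in the register. Slot $m$ will carry chain $m$.

In slot $m$, give pair $j$ the axes
$$O_{mj}=\begin{cases}Z\otimes Z&\text{if }g_{mj}=1,\\(\cos\beta_{mj}\,X-\sin\beta_{mj}\,Y)\otimes X&\text{otherwise.}\end{cases}$$
Fix a Gray code for the tags of a block. This is a list of at least $M+1$ distinct binary words, numbered from 0, in which consecutive words differ in one place. On the $i$-th use of a block, give the axis $X$ to the tag cell where words $i-1$ and $i$ differ. Every other axis is $Z$.

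*Step 3: initial state.* We start the rounds in a state $|+\rangle\otimes\psi$. The vector $\psi$ is a product of states $\psi_j$ of the pairs in the used blocks, with $|0\rangle$ in all other cells. We require, in every slot,
$$\langle\psi_j|O_{mj}|\psi_j\rangle=g_{mj}(x).\tag{7}$$
A fixed rotation turns $R_y(\omega_j\cdot x)|0\rangle$ into $|e_j\rangle=(|0\rangle+e^{i\omega_j\cdot x}|1\rangle)/\sqrt2$, up to a phase.

If $L=2$, each block is used at most once. We take $\psi_j=|00\rangle$ when $g_{mj}=1$, and $\psi_j=|e_j\rangle|+\rangle$ otherwise. These product states satisfy (7) and cost no layer.

If $L\ge3$, put $|e_j\rangle$ in the second cell of pair $j$ of each used block, and $|0\rangle$ on every other qubit. Apply $\widetilde E$, which costs one layer. By (4), each such pair becomes
$$\psi_j=(|00\rangle+e^{i\omega_j\cdot x}|11\rangle)/\sqrt2,$$
and all other qubits remain $|0\rangle$. The expectations of $Z\otimes Z$, $X\otimes X$ and $Y\otimes X$ in this state are $1$, $\cos(\omega_j\cdot x)$ and $\sin(\omega_j\cdot x)$. So (7) holds. Finally, rotate the probe to $|+\rangle$.

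At most $M$ blocks are used, which gives the bound on $\sum_k\|a_k\|$.

*Step 4: reading the probe.* Let $\mathsf p(x)$ be the probability that the probe is in $|-\rangle$ after the rounds.

If $L=2$ or $L$ is odd, all layers have been used. The circuit stops just before the last Hadamard gates and cell rotations, so $\phi_1=1-2\mathsf p$.

If $L\ge4$ is even, one layer remains. Qubit 2 now holds cell $R$, which is still $|0\rangle$ because its axis was always $Z$. Use the last layer to complete the rounds, apply $H$ to the probe, and apply $E$. Since $E^\dagger Z_2E=Z_1Z_2$, we get $\phi_2=1-2\mathsf p$.

In both cases every affine function of $\mathsf p$ belongs to $\mathcal U_{n,L}$.

*Step 5: expansion in $\eta$.* Let $\Pi_m$ be the prefix that ends at the last tag cell of slot $m$. Set
$$B_m=\sum_kc_{mk}O_{m1}\cdots O_{mk},\qquad A_r=\sum_{m\text{ in round }r}\Pi_m(I+\epsilon B_m).$$
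Each $\Pi_mO_{m1}\cdots O_{mk}$ is a prefix, so this choice of $A_r$ is allowed. Also $\sum_r\|A_r\|\le2M$.

Let $\Psi(\eta)$ be the state after all rounds. From (6) we obtain $\Psi(0)=|+\rangle\otimes\psi$, the bound $\|\Psi''(\eta)\|\le4M^2$, and
$$\Psi'(0)=i|-\rangle\otimes\sum_m\zeta_m,\qquad\zeta_m=\Sigma_{R-1}\cdots\Sigma_r\Pi_m(I+\epsilon B_m)\psi,$$
where $r$ is the round of slot $m$. Since $\|\sum_m\zeta_m\|\le2M$, Taylor's formula gives, for $0<\eta\le1/M$,
$$\Big|\mathsf p-\eta^2\big\|\textstyle\sum_m\zeta_m\big\|^2\Big|\le8M^3\eta^3+4M^4\eta^4\le12M^3\eta^3.\tag{8}$$

The vectors $\zeta_m$ are mutually orthogonal. Only $X$ and $Z$ act on tag cells, so in $\zeta_m$ the tags hold a definite binary word. The operator $\Sigma_r$ contains all tag flips of round $r$, and $\Pi_m$ cancels those of the slots up to $m$. The word is therefore produced by exactly the flips of slots $m+1,\dots,M$.

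For $m<m'$, the two words differ by the flips of slots $m+1,\dots,m'$. In the block of slot $m'$, these flips form a nonempty run of consecutive Gray-code steps. The words are therefore different, which proves orthogonality.

Using (7), we conclude that
$$\big\|\textstyle\sum_m\zeta_m\big\|^2=\sum_m\|(I+\epsilon B_m)\psi\|^2=M+2\epsilon g(x)+\epsilon^2\vartheta(x),\qquad0\le\vartheta\le1.$$
Take $\eta=\epsilon^2/(12M^3)$ and $u=(\eta^{-2}\mathsf p-M)/(2\epsilon)$. By (8),
$$|u-g|\le\epsilon/2+6M^3\eta/\epsilon=\epsilon.$$
The two nonzero readout coefficients are each at most $1/(4\epsilon\eta^2)=36M^6\epsilon^{-5}$ in modulus. ∎

## 5. Approximation Capabilities and Limits of the QNN

### 5.1 The Upper Bound

We first approximate the targets by short chains, away from a thin boundary layer. For an integer $J$, put
$$\delta=2^{-J},\qquad\Omega_\delta=[\delta,1-\delta]^q\times[0,1]^{d-q}.$$
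The building block is Viète's product
$$D_k(t)=\prod_{j=0}^{k-1}\cos(2^jt)=2^{-k}\sum_{\nu\text{ odd},\ |\nu|<2^k}e^{i\nu t}.$$
It is a Dirichlet kernel of bandwidth $2^k$ with only $k$ factors.

**Lemma 2.** *Fix an integer $s\ge0$. For all sufficiently large $J$ and every $f\in\mathcal A_{d,q}$, there is $g$ of the form (5) with*
$$\|f-g\|_{C^s(\Omega_\delta)}\le\delta/2,\qquad K\le CJ,\qquad M\le CJ^{d+q-1},\qquad\|\omega_j\|\le4^J.$$
*Moreover, $\Lambda\le e^{CJ}$ if $q<d$, and $\Lambda\le e^{CJ^2}$ if $q=d$.*

**Proof.** *Step 1: cutoffs.* Put $\mu=(d+s+2)J$. We use the standard cutoffs obtained by repeated averaging [18, §§1.3–1.4]. Convolve the Heaviside function with $\mu+1$ copies of the uniform density on $[0,1/(\mu+1)]$. The result $\chi\in C^\mu$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. It satisfies $0\le\chi\le1$ and $|\chi^{(j)}|\le(4\mu)^j$ for $j\le\mu$.

Write $\chi_l(t)=\chi(2^{l+1}t-1)$. In a singular variable we use the following $2J-1$ cutoffs, which sum to 1 on $[\delta,1-\delta]$:

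- $\chi_1(t)\chi_1(1-t)$, of level 1;
- $\chi_l-\chi_{l-1}$ and its reflection about $1/2$, of level $l=2,\dots,J$.

The support of a cutoff of level $l$ stays at least $2^{-l-1}$ away from both endpoints, and lies within $2^{1-l}$ of one of them. In a regular variable we use the single cutoff $\chi(1+2t/\rho)\,\chi(1+2(1-t)/\rho)$, of level 0.

Every cutoff $\varphi$ of level $l$ has support of length at most $2^{1-l}$ and satisfies $|\varphi^{(j)}|\le(8\mu2^l/\rho)^j$ for $j\le\mu$. The closed disc of radius $\rho2^{-l-2}$ about any point of its support lies in the corresponding factor of $G$.

On $\Omega_\delta$, the function $f$ is the sum of $(2J-1)^q$ pieces $f_\varphi=f\prod_i\varphi_i(x_i)$. Let $l_i$ be the level of $\varphi_i$. Let $\kappa$ be the least integer with $2^\kappa\ge24\mu/\rho$, so that $2^\kappa=\mathcal O(J)$. Put $k_i=l_i+\kappa$ and $k_*=J+\kappa$. Cauchy's estimates and Leibniz's rule give
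$$|\partial_i^\mu f_\varphi|\le(12\mu2^{l_i}/\rho)^\mu\le2^{(k_i-1)\mu}.\tag{9}$$

*Step 2: sampling.* Each piece is supported in $[-1/2,3/2]^d$. Extend it from $[-1,\pi-1)^d$ so that it changes sign when any coordinate is increased by $\pi$. Its Fourier series then involves only vectors $\nu$ with odd entries. With $|\nu|_*=\max_i2^{-k_i}|\nu_i|$, estimate (9) gives
$$|\widehat f_\varphi(\nu)|\le(2|\nu|_*)^{-\mu}.$$
Consider the interpolant
$$\mathsf If_\varphi(x)=\sum_yf_\varphi(y)\prod_iD_{k_i}(x_i-y_i),\qquad y_i\in\pi2^{-k_i}\mathbb Z\cap[-1,\pi-1).$$
By discrete orthogonality, $\mathsf I$ maps $e^{i\nu\cdot x}$ to $e^{i\nu'\cdot x}$, where $|\nu'|_*<1$ and $\nu_i'\equiv\nu_i\pmod{2^{k_i+1}}$. In particular, it reproduces the frequencies with $|\nu|_*<1$.

For $j\ge1$, the shell $2^{j-1}<|\nu|_*\le2^j$ contains at most $2^{(j+k_*)d}$ frequencies. Therefore
$$\|f_\varphi-\mathsf If_\varphi\|_{C^s}\le2\sum_{j\ge1}2^{(j+k_*)(d+s)-j\mu}\le4\cdot2^{(k_*+1)(d+s)-\mu}\le CJ^{d+s}\delta^2.$$
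For large $J$, the sum $g_0$ of all the interpolants satisfies $\|f-g_0\|_{C^s(\Omega_\delta)}\le\delta/4$.

The support of each cutoff contains $\mathcal O(J)$ grid points. Thus $g_0$ is a combination of products $h_1(x_1)\cdots h_d(x_d)$ with coefficients of modulus at most 1. Each $h_i$ runs through a list of shifted kernels $D_k(\cdot-y)$ with $k\le k_*$. The list has $\mathcal O(J^2)$ entries for a singular variable and $\mathcal O(J)$ entries for a regular one.

*Step 3: chains.* Let $\mathbf e_i$ be the coordinate vectors. Begin the list of frequencies with $2^j\mathbf e_i$ for $i<d$ and $0\le j<k_*$. Any product $h_1\cdots h_{d-1}$ can be formed from the corresponding factors in (5), by setting the unused ones equal to 1. It remains to treat the last variable.

Suppose first that $q<d$. Append $2^\kappa$ copies of $\mathbf e_d$ to the list. The kernel $h_d(t)$ is an average of functions $\cos\nu(t-y)$ with odd $0<\nu<2^\kappa$. By the Chebyshev recurrences, it is a combination of
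$$\cos^jt\qquad\text{and}\qquad\sin t\,\cos^{j-1}t,\qquad1\le j\le2^\kappa,$$
whose coefficients have absolute sum at most $2\cdot3^{2^\kappa}\le e^{CJ}$. Each of these two families consists of the successive products of one chain. Two chains per tuple $(h_1,\dots,h_{d-1})$ therefore represent $g=g_0$ exactly. There are $\mathcal O(J^{d+q-1})$ tuples.

Suppose now that $q=d$. Append $2^j\mathbf e_d$ for $0\le j<k_*$, in increasing order. For a fixed shift $y'$, the functions $D_k(x_d-y')$ with $1\le k\le k_*$ are successive products of one chain. We therefore replace the shifts of all levels by a common set of $\mathcal O(J)$ shifts.

Let $N=2^{\kappa+5}\ge\mu$. At each endpoint $y_0\in\{0,1\}$, take the nodes $y_0+r2^{-k_*}/N$ with $0\le r<N$. For $h_d=D_k(\cdot-y)$, one endpoint satisfies $|y-y_0|\le2^{\kappa+1-k}$. All nodes at that endpoint are then within $2^{\kappa+2-k}$ of $y$.

Replace $D_k(t-y)$ by its Lagrange interpolant in the variable $y$ at those nodes. Since $|D_k^{(j)}|\le2^{kj}$, the remainder formula shows that each product $h_1\cdots h_d$ changes in $C^s$ by at most
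$$2^{k_*s}\,\frac{2^{(\kappa+2)N}}{N!}\le2^{k_*s}(e/8)^N\le2^{k_*s-\mu}.$$
There are $\mathcal O(J^{2d})$ products, so the total change is at most $\delta/4$ for large $J$. The Lagrange coefficients have modulus at most $(2N2^{k_*})^N\le e^{CJ^2}$. The resulting function $g$ needs $2N$ chains for each of $\mathcal O(J^{2d-2})$ tuples, so $M=\mathcal O(J^{2d-1})$.

In both cases $K=\mathcal O(J)$, and $\|\omega_j\|\le2^{k_*}\le4^J$ for large $J$. ∎

**Proposition 3.** *Fix an integer $s\ge0$. There are $J_0$ and $C_1\ge1$ with the following property. If*
$$J\ge J_0,\qquad L\ge2,\qquad n\ge C_1J,\qquad nL\ge C_1J^{d+q},$$
*then for every $f\in\mathcal A_{d,q}$ there is $v\in\mathcal U_{n,L}$ with $\|f-v\|_{C^s(\Omega_\delta)}\le\delta$. The network reads one qubit. Its readout size is at most $e^{CJ}$ if $q<d$, and at most $e^{CJ^2}$ if $q=d$.*

**Proof.** Take $g$ from Lemma 2. Then $w=\mathcal O(J)$, so Proposition 2 applies when $C_1$ is large. Put $B=MK4^J$ and apply it with $\epsilon=\delta/(2(1+\Lambda)B^s)$ to obtain $v$.

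By (2), all frequencies of $v-g$ have norm at most $B$. Bernstein's inequality states that $\|h'\|_\infty\le B\|h\|_\infty$ on $\mathbb R$ when the frequencies of $h$ lie in $[-B,B]$. Applying it in each variable gives
$$\|v-g\|_{C^s}\le B^s\epsilon\Lambda\le\delta/2.$$
The readout size is at most $72\Lambda M^6\epsilon^{-5}\le e^{CJ}(1+\Lambda)^6$. ∎

### 5.2 The Lower Bounds

The first obstruction is the number of frequencies. We use the following Nikolskii-type inequality [19, Theorem 2.3], which rests on work of Kós and Denisov. If $P(t)=\sum_{j=1}^Nc_je^{i\lambda_jt}$ with real $\lambda_j$, then
$$\|P\|_{L^\infty(0,1)}\le\tfrac\pi2N\,\|P\|_{L^2(0,1)}.\tag{10}$$

**Lemma 3.** *Every such sum satisfies $\|t^\gamma-P\|_{L^2(0,1)}\ge cN^{-2\gamma-1}$.*

**Proof.** Let $\varphi(t)=(t+2)^\gamma-2(t+1)^\gamma+t^\gamma$. It is strictly negative and decays like $t^{\gamma-2}$. Hence $c_1=\|\varphi\|_{L^2(0,1)}$ is positive and $c_2=\|\varphi\|_{L^2(0,\infty)}$ is finite.

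Define $h\le1/4$ by $\sqrt h=c_1/(13c_2N)$. Suppose that $\|t^\gamma-P\|_{L^2(0,1)}\le c_1h^{\gamma+1/2}/8$. The second difference
$$P_h(t)=P(t+2h)-2P(t+h)+P(t)$$
has at most $N$ frequencies. In $L^2(0,1/2)$ it lies within $c_1h^{\gamma+1/2}/2$ of $h^\gamma\varphi(t/h)$. By (10), rescaled to $(0,1/2)$,
$$\tfrac12c_1h^{\gamma+1/2}\le\|P_h\|_{L^2(0,h)}\le3N\sqrt h\,\|P_h\|_{L^2(0,1/2)}\le6c_2N\sqrt h\;h^{\gamma+1/2}=\tfrac6{13}c_1h^{\gamma+1/2}.$$
This is a contradiction. ∎

The second obstruction is the number of parameters. We use Warren's theorem [20], in a form that follows from [21, Corollary 2.1]. A family of $N$ real polynomials of degree at most $\Delta\ge1$ in $P$ variables realizes at most $(8e\Delta N)^P$ sign vectors in $\{-1,0,1\}^N$. Caro and Datta [22] applied this method to quantum circuits. Sampling on a shifted lattice lets us also allow unbounded trainable frequencies.

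**Lemma 4.** *For $n\ge2$ and $L\ge1$, we have $\mathcal E_2(n,L)\ge\exp\big(-C(nL)^{1/(d+q)}\big)$.*

**Proof.** *Step 1: a separated family.* For an integer $J\ge1$ and $\nu\in\{1,\dots,J^2\}^q\times\{1,\dots,J\}^{d-q}$, let
$$\psi_\nu(x)=\prod_{i\le q}x_i\cos\Big(\frac{\pi\nu_i\log x_i}J\Big)\prod_{i>q}\cos(\pi\nu_ix_i).$$
These functions and their gradients are bounded by $e^{CJ}$ on the bounded convex set $G$. Hence there is a constant $A\ge1$, independent of $J$, such that all the functions
$$f_k=2^{-AJ}\sum_\nu k_\nu\psi_\nu,\qquad k_\nu\in\{1,\dots,2^J\},$$
belong to $\mathcal A_{d,q}$. There are $2^{J^{d+q+1}}$ of them.

Substitute $x_i=e^{-Jt_i}$ for $i\le q$ and $x_i=t_i$ for $i>q$. The products $\prod_i\cos(\pi\nu_it_i)$ are orthogonal on $[0,1]^d$ and have norm $2^{-d/2}$. Thus, for $k\ne k'$,
$$\|f_k-f_{k'}\|_{L^\infty(\Omega)}\ge2^{-AJ}e^{-qJ}2^{-d/2}=:10\zeta.$$

*Step 2: passage to a lattice.* Put $h=1/\lceil\sqrt d\,\zeta^{-1/\gamma}\rceil$ and $\mathcal G=h\mathbb Z^d\cap[0,1)^d$. Each $f_k$ varies by at most $\zeta$ on a lattice cell. Any two of the $f_k$ therefore differ by at least $8\zeta$ somewhere on $\mathcal G$.

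Suppose that $\mathcal E_2(n,L)<\zeta h^{d/2}$. For each $k$ there is $u\in\mathcal U_{n,L}$ with
$$\int_{[0,h]^d}\sum_{x\in\mathcal G}|f_k-u|^2(x+y)\,dy<\zeta^2h^d.$$
For some $y$ the sum is less than $\zeta^2$. The translate $u_k=u(\cdot+y)$ belongs to $\mathcal U_{n,L}$ and satisfies $|u_k-f_k|<2\zeta$ on $\mathcal G$.

On $\mathcal G$, the functions $u_k$ take values in $[-2,2]$, and any two differ by more than $4\zeta$ somewhere. They therefore give distinct sign vectors to the quantities
$$u(x)-j\zeta,\qquad x\in\mathcal G,\quad j\in\mathbb Z,\quad|j|\le2/\zeta.\tag{11}$$

*Step 3: counting.* Take as variables the readout coefficients and the sines and cosines of the numbers $h(a_k)_i/2$, of the numbers $b_k/2$, and of half of each Euler angle. There are $P\le(2d+10)nL$ variables. By the addition formulas, each quantity in (11) is a real polynomial in them, of degree at most
$$\Delta=2n(d/h+1+3L)+1.$$
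There are $N\le5h^{-d}/\zeta$ such quantities.

If $J^{d+q}\ge nL$, then $\log_2(8e\Delta N)\le C_2J$ for a constant $C_2\ge1$. Warren's theorem then forces
$$J^{d+q+1}\le C_2(2d+10)\,nLJ.$$
Choose $J$ to be the least integer with $J^{d+q}>C_2(2d+10)nL$. This is a contradiction, so $\mathcal E_2(n,L)\ge\zeta h^{d/2}\ge e^{-CJ}$. ∎

### 5.3 The Trade-off

**Theorem 1.** *Fix $1\le q\le d$, $0<\rho\le1$ and $0<\gamma<1$. There are $c,C>0$ such that, for all $n\ge2$, $L\ge2$ and $2\le p\le\infty$,*
$$e^{-C\Xi}\le\mathcal E_p(n,L)\le Ce^{-c\Xi},\qquad\Xi=\min\big\{n,\,(nL)^{1/(d+q)}\big\}.$$
*The lower bound also holds for $L=1$.*

**Proof.** It suffices to bound $\mathcal E_2$ from below and $\mathcal E_\infty$ from above.

A fixed positive multiple of $x_1^\gamma$ belongs to $\mathcal A_{d,q}$. By (2), an output has at most $3^n$ real frequencies on every line parallel to the $x_1$-axis. Lemma 3 and Fubini's theorem give $\mathcal E_2(n,L)\ge c\,3^{-(2\gamma+1)n}$. Together with Lemma 4, this proves the lower bound.

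For the upper bound, take $J=\lfloor\Xi/C_1\rfloor$. If $J<J_0$, then $u=0$ suffices after enlarging $C$. Otherwise let $v$ be given by Proposition 3. Let $\tau$ be the affine map that replaces $x_i$ by $\delta+(1-2\delta)x_i$ for $i\le q$ and fixes the other coordinates. It maps $\Omega$ onto $\Omega_\delta$ and moves no point of $\Omega$ by more than $\sqrt d\,\delta$. Hence $u=v\circ\tau$ belongs to $\mathcal U_{n,L}$ and satisfies
$$\|f-u\|_{L^\infty(\Omega)}\le(\sqrt d\,\delta)^\gamma+\delta\le C2^{-\gamma J}.\tag{12}$$
This is the upper bound. ∎

**Corollary 1.** *Let $0<\varepsilon\le1/2$. An $L^2$ error of at most $\varepsilon$ on all of $\mathcal A_{d,q}$ requires*
$$n\ge c\log(1/\varepsilon)\qquad\text{and}\qquad nL\ge c\log^{d+q}(1/\varepsilon).$$
*If $L\ge2$, the same inequalities with a large constant $C$ in place of $c$ guarantee uniform error at most $\varepsilon$. The readout size can then be taken at most $\varepsilon^{-C}$ if $q<d$, and at most $\exp(C\log^2(1/\varepsilon))$ if $q=d$.*

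**Proof.** Necessity follows from the lower bound in Theorem 1. For sufficiency, use Proposition 3 and (12) with $J$ a sufficiently large multiple of $\log(1/\varepsilon)$, rounded up. ∎

**Remark 2.** The construction in [2] produces a constant plus $n$ cosines. By Lemma 3, its error for $t^\gamma$ is at least $cn^{-2\gamma-1}$, whatever the frequencies and weights. Two layers of the same architecture achieve $Ce^{-c\sqrt n}$ for this function.

Our networks read one qubit, so readout size $W$ leads to a standard deviation of at most $\varepsilon$ after $\lceil W^2/\varepsilon^2\rceil$ shots. This is polynomial in $1/\varepsilon$ when $q<d$. When $q=d$, adding a dummy regular variable gives polynomial readout size under the stronger condition $nL\ge C\log^{2d+1}(1/\varepsilon)$.

**Remark 3.** If the gates of the ring are applied in the opposite order, the entangler is $E^{-1}$. Reversing the numbering of qubits $2,\dots,n$ turns it into $\widetilde E$. Proposition 1 and the lower bounds are unaffected.

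In Proposition 2 only the readout must be adapted. By (4), measuring $Z_1$ after one or two further applications of $\widetilde E$ measures $Z_1Z_2$ or $Z_1Z_3$. We therefore use $R=\lfloor(L-2)/2\rfloor$ rounds and discard the blocks containing cells $R$ and $R+1$. This changes only the constants, so Theorem 1 holds for that ordering when $L\ge4$.

## 6. Application to the Physics-Informed Loss

Training minimizes a residual, so an estimate for function values alone does not control the training objective. Let $f$ solve (1), and define the continuous loss
$$\mathcal L_{\rm Total}(u)=\|\mathscr R[u]\|_{L^2(\Omega)}^2+\|u-f\|_{L^2(\partial_0\Omega)}^2.$$

**Corollary 2.** *Under the assumptions of Section 2.1, suppose that the solution $f$ belongs to $\mathcal A_{d,1}$ and that $\max_j\alpha_j<\gamma+1/2$. Then, for all $n,L\ge2$,*
$$\inf_{u\in\mathcal U_{n,L}}\mathcal L_{\rm Total}(u)\le C\exp\Big(-c\min\big\{n,(nL)^{1/(d+1)}\big\}\Big),$$
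*where the constants also depend on the equation.*

**Proof.** Choose $s\ge1$ at least as large as the order of $\mathscr L$, and let $J=\lfloor\Xi/C_1\rfloor$. Suppose that $J\ge J_0$, and take $u=v\circ\tau$ as in the proof of Theorem 1. Write
$$f-u=e_1+e_2,\qquad e_1=f-f\circ\tau,\qquad e_2=(f-v)\circ\tau.$$
Then $\|e_2\|_{C^s(\Omega)}\le\delta$.

By convexity, $\tau$ maps $G$ into itself. So $e_1$ is holomorphic on $G$, is bounded there by $\delta^\gamma$, and is $\gamma$-Hölder with constant 2. Cauchy's estimates in $y$ show that $\mathscr Le_1=\mathcal O(\delta^\gamma)$. By (12), the errors in the fractional integrals, the nonlinear integral and the boundary values are also $\mathcal O(\delta^\gamma)$.

It remains to treat the Caputo derivatives. Put $r(t)=\min(t,1-t)$, and fix
$$0<\sigma<\min\{\gamma,\ \gamma+\tfrac12-\max_j\alpha_j\}.$$
Cauchy's estimate on the disc of radius $\rho r(t)/2$ gives
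$$|\partial_te_1|\le C\min\{\delta^\gamma r^{-1},\ r^{\gamma-1}\}\le C\delta^\sigma r^{\gamma-\sigma-1}.$$
The numbers $\alpha_j$ and $1+\sigma-\gamma$ are each less than 1, and their sum is less than $3/2$. Hence there are $p_1,p_2\ge1$ with $1/p_1+1/p_2=3/2$ such that $t^{-\alpha_j}\in L^{p_1}(0,1)$ and $r^{\gamma-\sigma-1}\in L^{p_2}(0,1)$. Young's convolution inequality gives
$$\|\partial_t^{\alpha_j}(f-u)\|_{L^2(\Omega)}\le C\delta^\sigma.$$
Since $\mathscr R[f]=0$, we obtain $\mathcal L_{\rm Total}(u)\le C2^{-2\sigma J}$.

If $J<J_0$, take $u=0$. The same estimates applied to $f$ show that its loss is bounded by a constant. ∎

The condition on the orders holds in the basic case of a single Caputo derivative of order $\alpha$ with $\gamma=\alpha$.

## 7. Conclusion

For the noiseless CNOT-ring network with at least two layers, we determined the logarithm of the best worst-case error on $\mathcal A_{d,q}$ up to constant factors. The number of parameters needed is polylogarithmic in the inverse error. Qubits and layers are interchangeable until $L$ reaches the order $n^{d+q-1}$. Beyond that point, further layers can improve the exponent only by a constant factor. Although a shallow ring cannot be cancelled, two of its layers give one qubit access to every prefix product in the register, and this is what attains the optimal count.

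The parameter lower bound concerns the whole class, so individual solutions may be cheaper. We have not proved an upper bound for $L=1$ or identified the constants in the exponent. It also remains open whether polynomial readout size is compatible with the optimal parameter count when $q=d$, and whether a practical optimizer can find networks with these rates.
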